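\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{algorithm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\hS}{\widehat{\Sigma}}
\newcommand{\hv}{\widehat{v}}
\newcommand{\hb}{\widehat{\beta}}
\newcommand{\hR}{\widehat{R}}
\newcommand{\hG}{\widehat{G}}
\newcommand{\nbd}{\mathcal{N}}
\newcommand{\hN}{\widehat{\mathcal{N}}}
\newcommand{\Wc}{\mathcal{W}}
\newcommand{\XX}{\mathbb{X}}
\newcommand{\PFB}{\mathsf{PFB}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}

\title{Sample-Optimal Gaussian Graphical Model Selection:\\
Walk Summability and Search over Pairs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the recovery of the graph of a walk-summable Gaussian model on $p$ variables from $n$
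independent samples. We give an algorithm that uses $O(np^3)$ arithmetic operations and succeeds
once $n\ge C\kappa^{-2}\log p$, where $\kappa$ is the smallest absolute partial correlation on an
edge and $C$ is a universal constant. Nothing is assumed about separators, degrees or the
condition number. The bound is optimal up to the value of $C$. The best previous polynomial-time
guarantee for this class was $O(\Delta\kappa^{-4}\log p)$, where $\Delta$ is the maximum degree.
The algorithm is a forward--backward search that adds two variables at a time, and its analysis
extends to every precision matrix within a constant spectral factor of a walk-summable one. When
$\Delta\kappa\to0$ and $\Delta=p^{o(1)}$, we also find the exact threshold for recovery,
$(2+\sqrt2)^2\kappa^{-2}\log p$, and attain it in polynomial time.
\end{abstract}

\section{Introduction}

The graph of a Gaussian graphical model records which pairs of variables remain dependent when all
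the others are observed. Model selection is the problem of finding this graph from data. When there
are far fewer samples than variables, the sample covariance matrix is singular, and the methods
known to work for all sparse models search exhaustively over neighborhoods. It is therefore of
interest to find large classes of models that can be learned both quickly and from few samples.

\citet{ATW} proposed the walk-summable models as such a class. Their main theorem shows that a
conditional covariance test recovers the graph from $O(J_{\min}^{-2}\log p)$ samples. Here
$J_{\min}$ is the weakest edge potential, which equals the weakest partial correlation $\kappa$
when the precision matrix has unit diagonal. The theorem has three further hypotheses: the
walk-summability parameter $\alpha$ stays away from one, the graph has local separators of bounded
size $\eta$, and, unless the model is attractive, each edge dominates the other edges at its
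endpoints. The test takes time $O(p^{\eta+2})$.

\citet{KKMM} removed all three hypotheses with a polynomial-time algorithm, but their sample size
is $O(\Delta\kappa^{-4}\log p)$, whereas the lower bound is $\Omega(\kappa^{-2}\log p)$
\citep{WWR}. They matched the lower bound only for attractive models, and only by a search taking
time $O(p^{\Delta+1})$. In this paper we show that the lower bound is attained in polynomial time
on the whole walk-summable class.

\subsection{Summary of Results}

Our procedure is the \emph{pairwise forward--backward} search ($\PFB$) of
Algorithm~\ref{alg}. Let $\hS$ be the sample covariance matrix. For a node $i$ and a set $S$ of
other nodes, the empirical conditional variance is
\[
\hv_i(S):=\hS(i,i)-\hS(i,S)\hS(S,S)^{-1}\hS(S,i).
\]
The search discards any member of $S$ that has little effect on $\hv_i(S)$. When there is none, it
adds the most useful pair of nodes, provided the improvement is large enough.

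\begin{algorithm}[t]
\caption{$\PFB(\mathbf{x}^n;\xi)$, with samples $\mathbf{x}^n$ and threshold $\xi$.}\label{alg}
For each $i\in V$, start from $S=\emptyset$ and perform at most $\lfloor n/4\rfloor$ passes of the
following form.
\begin{enumerate}
\item If some $j\in S$ has $\hv_i(S\setminus j)\le(1+\xi)\hv_i(S)$, delete one such $j$ and end
the pass.
\item Otherwise let $P$ minimize $\hv_i(S\cup P)$ over $P\subseteq V\setminus(S\cup i)$ with
$|P|\le2$. If $\hv_i(S)>(1+\xi)^3\,\hv_i(S\cup P)$, add $P$ to $S$. If not, stop.
\end{enumerate}
Let $\hN(i)$ be the final set. Output the graph joining $i$ and $j$ when $j\in\hN(i)$ and
$i\in\hN(j)$.
\end{algorithm}

Our main result, Theorem~\ref{thm:main}, is that $\PFB$ recovers the graph of every walk-summable
model with probability $1-\delta$ from
\[
n=O\big(\kappa^{-2}\log(p/\delta)\big)
\]
samples. It needs no knowledge of $\kappa$, $\Delta$ or $\alpha$. The theorem also covers precision
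matrices within a spectral factor $K$ of a walk-summable one, at the cost of a factor $K^3$ in the
sample size. Table~\ref{tab} compares it with earlier guarantees.

We then determine the leading constant when the edges are weak. If $\Delta\kappa\to0$ and
$\Delta=p^{o(1)}$, a test applied to the output of $\PFB$ succeeds above
$(2+\sqrt2)^2\kappa^{-2}\log p$ samples (Theorem~\ref{thm:sharp}), and every estimator fails below
this number (Theorem~\ref{thm:converse}).

Finally, with no lower bound on the edge strengths, $\PFB$ estimates the regression of each variable
on the others with relative excess risk $O(\Delta\log p/n)$ (Theorem~\ref{thm:node}). The earlier
polynomial-time rate for walk-summable models was $O(\sqrt{\Delta\log p/n})$ \citep{KKMM}.

\begin{table}[t]
\centering\small
\begin{tabular}{llll}
\toprule
Reference & Models & Order of sample size & Time\\
\midrule
\citet{ATW} & walk-summable, restricted & $\kappa^{-2}\log p$ & $p^{\eta+2}$\\
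\citet{MVL} & all & $\Delta\kappa^{-2}\log p$ & $p^{O(\Delta)}$\\
\citet{KKMM} & attractive & $\kappa^{-2}\log p$ & $p^{\Delta+1}$\\
\citet{KKMM} & attractive & $\Delta\kappa^{-2}\log(1/\kappa)\log p$ & polynomial\\
\citet{KKMM} & walk-summable & $\Delta\kappa^{-4}\log p$ & polynomial\\
Theorem~\ref{thm:main} & walk-summable & $\kappa^{-2}\log p$ & $np^3$\\
\bottomrule
\end{tabular}
\caption{Guarantees for exact recovery. The constant in the first row depends on $\alpha$ and
$\eta$. The others are universal.}\label{tab}
\end{table}

\subsection{Related Work}

Most efficient methods are analyzed under some form of good conditioning. This includes
$\ell_1$-based estimators \citep{MB,RWRY} and entrywise tests built on them \citep{Liu,RSZZ}. It also
includes the forward--backward search of \citet{Zhang}, applied to Gaussian graphical models by
\citet{JJR}. \citet{YEK} study greedy selection for walk-summable models in particular. If $\alpha$
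is bounded away from one, the normalized model is well conditioned and methods based on restricted
eigenvalues apply, but their guarantees deteriorate as $\alpha\to1$. That limit is common: a free
field on a path has $1-\alpha=\Theta(p^{-2})$.

\citet{MVL} showed that conditioning is irrelevant when computation is unlimited. For general sparse
models, a recent account \citep{SWMM} lists two questions as open: whether their bound can be reached
in polynomial time, and whether it or the lower bound of \citet{WWR} is tight. We answer both for
the models considered here, though not in general.

The closest work is that of \citet{KKMM}, and we use several of its ideas. These are the electrical
view of walk-summable models, the bound $\Delta\le\kappa^{-2}$, the use of one greedy step to remove
the dependence on the initial variance, and a union bound that groups candidate neighborhoods by
their number of mistakes. They also show that conditional variances in walk-summable models fail the
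approximate submodularity condition of \citet{DK}, on which the usual analysis of greedy selection
rests. Our main new observation (Lemma~\ref{lem:pair}) is that a condition of this kind does hold,
with constant one, if single variables are replaced by pairs. Its proof uses the trace identity
behind the theorem of \citet{Foster} on effective resistances. Changing or enlarging the set of
features to handle ill-conditioned regression was studied by \citet{KKMR21,KKMR23}, for models of
low treewidth or with few outlying eigenvalues.

The score that $\PFB$ decreases is an information criterion of the type used by \citet{CC}. The
statistic in Theorem~\ref{thm:sharp} is due to \citet{Liu}; our contribution there is to analyze it
without eigenvalue assumptions. The constant $2+\sqrt2$ is what the exact selection boundary for
independent Gaussian observations \citep{BNST} suggests for about $p$ signals among about $p^2$
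candidates.

\paragraph{Paper Outline}
Section~\ref{sec:prelim} defines the models. Section~\ref{sec:guar} states the recovery guarantees
and Section~\ref{sec:nec} the matching lower bounds. Section~\ref{sec:param} treats parameter
estimation, and Section~\ref{sec:conc} lists what remains open. The proofs are in the appendices.

\section{Preliminaries and System Model}\label{sec:prelim}

\subsection{Gaussian Graphical Models}

Let $V=\{1,\dots,p\}$ with $p\ge2$, and let $\mathbf X\sim N(0,\Sigma)$ have positive definite
precision matrix $J=\Sigma^{-1}$. The graph $G$ joins $i\ne j$ when $J(i,j)\ne0$. Node $i$ has
neighborhood $\nbd(i)$ and degree $d_i$, and $\Delta\ge1$ is an upper bound on the degrees. The
partial correlations are
\[
R(i,j):=-\frac{J(i,j)}{\sqrt{J(i,i)J(j,j)}}\quad(i\neq j),\qquad R(i,i):=0 .
\]
Let $\overline R$ have entries $|R(i,j)|$. The model is \emph{walk-summable} if the spectral norm
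$\alpha:=\|\overline R\|$ is less than one \citep{MJW}. It is \emph{attractive} if $R=\overline R$.
Attractive models are walk-summable.

Put $\beta_i(j):=-J(i,j)/J(i,i)$ for $j\ne i$, and $\beta_i(i):=0$. Then
$X_i-\beta_i^T\mathbf X$ has variance $1/J(i,i)$ and is independent of $(X_j)_{j\ne i}$. We observe
$n$ independent samples $\mathbf x^n$. They form the rows of an $n\times p$ matrix $\XX$ with columns
$y_1,\dots,y_p$, and $\hS:=\XX^T\XX/n$.

For a covariance matrix $\Gamma$, we write $\|z\|_\Gamma^2:=z^T\Gamma z$ and
\[
\Gamma(A,B|S):=\Gamma(A,B)-\Gamma(A,S)\Gamma(S,S)^{-1}\Gamma(S,B).
\]
The symbol $\preceq$ denotes the semidefinite order, $\diag(A)$ is the diagonal part of $A$, and
$e_i$ is a standard basis vector. Logarithms are natural.

\subsection{Tractable Model Families}

The condition we need concerns the quadratic form of $J$. It places no restriction on the graph.

\begin{definition}[Pairwise Approximation]\label{def:W}
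A positive definite matrix $W$ is \emph{pairwise} if it is a finite sum $\sum_r b_rb_r^T$ in which
each vector $b_r$ has at most two nonzero entries. For $K\ge1$, let $\Wc(K)$ be the set of symmetric
matrices $A$, of any size, such that $W\preceq A\preceq KW$ for some pairwise $W$.
\end{definition}

Pairwise matrices are said to have factor width at most two \citep{BCPT}. The algorithm never
computes $W$.

\subsubsection*{Example 1: Walk-Summable Models}
Every walk-summable $J$ lies in $\Wc(1)$, whatever the value of $\alpha<1$
(Lemma~\ref{lem:closure}). This includes the Gaussian free field on any graph, with arbitrary signs
on the edges.

\subsubsection*{Example 2: Well-Conditioned Models}
If $J$ has condition number at most $K$, then $J\in\Wc(K)$ with $W=\lambda_{\min}(J)I$.

\subsubsection*{Example 3: Fields with a Curvature Penalty}
Let $\Lambda$ be tridiagonal, with $2$ on the diagonal and $-1$ next to it, and let
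$J=\Lambda+\Lambda^2$. Since $\Lambda\preceq J\preceq5\Lambda$, we have $J\in\Wc(5)$. All edges have
$|R(i,j)|\ge1/8$. The condition number is $\Theta(p^2)$, and the interior rows of $\overline R$ sum
to $3/2$. For large $p$ this model is thus neither well conditioned nor walk-summable.

\subsubsection*{Counter-example: A Three-Way Constraint}
Let $p=3$ and $J=\epsilon I+\mathbf 1\mathbf 1^T$. A vector $b$ with at most two nonzero entries has
$b^TJ^{-1}b\ge\|b\|^2/(3\epsilon)$. A pairwise $W\preceq J$ has $\tr(WJ^{-1})\le3$, and hence
$\tr W\le9\epsilon$. This forces $K\ge1/(3\epsilon)$, so sparsity and strong edges do not bound $K$.

\section{Guarantees for Pairwise Forward--Backward Search}\label{sec:guar}

\subsection{Assumptions}

Fix $\delta\in(0,1/2]$ and put $\ell:=\log(p/\delta)$.
\begin{enumerate}
\item[(A1)] \textbf{Pairwise approximation:} $J\in\Wc(K)$. For a walk-summable model, $K=1$.
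\item[(A2)] \textbf{Edge strength:} $|R(i,j)|\ge\kappa$ on every edge, where $\kappa\in(0,1)$.
\item[(A3)] \textbf{Threshold:} $\xi=10^4K\ell/n$.
\end{enumerate}
The numerical constants are chosen to make the proofs easy to check. They are not optimized.

\subsection{Consistency of Pairwise Forward--Backward Search}

\begin{theorem}[Structural Consistency of $\PFB$]\label{thm:main}
Assume (A1)--(A3). If
\begin{equation}\label{eq:n}
n\ge10^6K^3\,\frac{\log(p/\delta)}{\kappa^2},
\end{equation}
then $P[\PFB(\mathbf x^n;\xi)\ne G]\le\delta$. The algorithm uses $O(np^3)$ arithmetic operations.
\end{theorem}

The proof is in Appendix~\ref{app:main}.

\medskip\noindent\textbf{Remarks:}
\begin{enumerate}
\item \textbf{Optimality:} For fixed $K$ and $\delta$, and $\kappa$ bounded away from one,
\eqref{eq:n} matches the lower bound \eqref{eq:fano} up to a constant factor.

\item \textbf{Comparison with \citet{ATW}:} We keep their sample size and drop their hypotheses on
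local separation, on edge potentials and on the gap $1-\alpha$. The bound is non-asymptotic, and the
exponent in the running time no longer depends on the graph.

\item \textbf{Comparison with \citet{KKMM}:} Among polynomial-time methods, we save a factor
$\Delta/\kappa^2$ for walk-summable models and $\Delta\log(1/\kappa)$ for attractive ones. For a
signed free field with unit weights on a $\Delta$-regular graph, $\kappa=1/\Delta$, and the sample
size drops from $\Delta^5\log p$ to $\Delta^2\log p$. The price is that a forward step examines
$O(p^2)$ candidates instead of $O(p)$.

\item \textbf{Why pairs help:} Take $p=3$, $R(1,2)=-R(1,3)=\kappa$ and $R(2,3)=1-3\kappa^2$, with
$\kappa$ small. This model is walk-summable. Conditioning on $X_2$ alone, or on $X_3$ alone, removes
a fraction of about $\frac32\kappa^4$ of the variance of $X_1$. Conditioning on both removes about
$\kappa^2$. Lemma~\ref{lem:pair} shows that two variables always suffice to overcome such
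cancellation.
\end{enumerate}

\paragraph{Proof Outline}
Take $K=1$. (i) If $S$ misses $m$ neighbors of $i$, the conditional variance exceeds its minimum by
a fraction of order at least $m\kappa^2$. Some pair recovers a $1/m$ share of this excess, so the
available gain is of order $\kappa^2$ for every $m\ge1$. (ii) A set from which nothing can be deleted
has $O(1/\xi)=O(n/\log p)$ elements. On sets of this size $\hS$ is within a constant factor of
$\Sigma$, so the structural lemmas apply directly to $\hS$. (iii) At termination, $S$ contains $O(m)$
non-neighbors. The sampling noise is then $O(m\log p/n)$, which is too small to hide an excess of
$m\kappa^2$. Hence $m=0$, and there are no non-neighbors either.

\subsubsection{Performance of a Bias-Corrected Test}

For weak edges, a second stage gives the best possible constant. Let $\hb_i\in\mathbb R^p$ be the
least-squares coefficient vector of $y_i$ on the columns in $\hN(i)$, extended by zeros. Let
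$M(i,j):=\langle y_i-\XX\hb_i,\,y_j-\XX\hb_j\rangle/n$. Following \citet{Liu}, define
\begin{equation}\label{eq:Rhat}
\hR(i,j):=\frac{M(i,j)+\hb_i(j)M(j,j)+\hb_j(i)M(i,i)}{\sqrt{M(i,i)M(j,j)}} .
\end{equation}

\begin{theorem}[Recovery at the Sharp Threshold]\label{thm:sharp}
Fix $K\ge1$ and $\varepsilon>0$. Let $p\to\infty$ with $\Delta\kappa\to0$ and $\Delta=p^{o(1)}$, and
assume (A1)--(A3) with $\delta=1/p$. If
\[
n\ge(2+\sqrt2+2\varepsilon)^2\,\kappa^{-2}\log p,
\]
then the graph $\{(i,j):i\neq j,\ |\hR(i,j)|>(2+\varepsilon)\sqrt{\log p/n}\}$ equals $G$ with
probability tending to one, uniformly over these models.
\end{theorem}

The proof is in Appendix~\ref{app:sharp}. Since $\kappa$ is only a lower bound on the edge
strengths, these models may also have strong edges and may be arbitrarily ill conditioned.

\section{Necessary Conditions for Model Selection}\label{sec:nec}

\subsection{Setup}

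Let $G$ be a matching with adjacency matrix $A_G$, and let $J=I-\kappa A_G$. This model is attractive
and satisfies (A1) and (A2) with $K=\Delta=1$. We draw $G$ uniformly from the matchings on $V$ with
$k$ edges. The error probability $P[\hG\ne G]$ of an estimator $\hG$ is taken over both $G$ and the
samples, so it is a lower bound on the worst-case error.

\subsection{Necessary Conditions for Exact Recovery}

The case $k=1$ gives the known bound of \citet{WWR}. Each such model has Kullback--Leibler divergence
at most $\kappa^2/(1-\kappa^2)$ from $N(0,I)$, so for $p\geq3$ Fano's inequality yields
\begin{equation}\label{eq:fano}
P[\hG\ne G]\ge1-\frac{n\kappa^2/(1-\kappa^2)+\log2}{\log\binom p2}.
\end{equation}
Larger matchings give the exact constant.

\begin{theorem}[Strong Converse]\label{thm:converse}
Fix $\varepsilon\in(0,1)$. Let $p\to\infty$, $\kappa\to0$ and $k=\lfloor p/4\rfloor$. If
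\[
n\le(2+\sqrt2-\varepsilon)^2\,\kappa^{-2}\log p,
\]
then $P[\hG\ne G]\to1$ for every sequence of estimators.
\end{theorem}

\subsection{Proof Techniques}

The proof, in Appendix~\ref{app:converse}, analyzes the optimal estimator directly. The smallest
sample covariance on an edge is about $\kappa-\sqrt{2\log p/n}$, and the largest between unmatched
nodes is about $2\sqrt{\log p/n}$. Below the threshold the second is larger, and exchanging the two
pairs produces a matching more likely than the true one.

\section{Implications on Parameter Estimation}\label{sec:param}

The next two results do not assume (A2). Call an edge \emph{weak} if $R(i,j)^2<10^6K^3\ell/n$, and let
$k_i$ be the number of weak edges at node $i$.

\begin{theorem}[Neighborhoods and Regression Coefficients]\label{thm:node}
Assume (A1) and (A3). With probability at least $1-\delta$, every node $i$ with
$n\ge4\cdot10^4(K+d_i)\ell$ satisfies
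\[
|\hN(i)\,\triangle\,\nbd(i)|\le280K^2k_i
\qquad\text{and}\qquad
J(i,i)\,\|\hb_i-\beta_i\|_\Sigma^2\le3\cdot10^5K^2\,\frac{d_i\ell}{n}.
\]
\end{theorem}

\begin{theorem}[Partial Correlations]\label{thm:entry}
Assume (A1) and (A3). There is a constant $C_K$, depending only on $K$, with the following property.
If $n\ge C_K\Delta\ell$, then with probability at least $1-\delta$,
\[
\max_{i\ne j}\big|\hR(i,j)-R(i,j)-(1-R(i,j)^2)Z_{ij}\big|\le C_K\frac{\Delta\ell}{n}.
\]
Here each $Z_{ij}$ is distributed as $n^{-1}\sum_{t=1}^ng_tg_t'$, with all $g_t,g_t'$ independent
standard Gaussians.
\end{theorem}

The proofs are in Appendices~\ref{app:main} and~\ref{app:sharp}.

\medskip\noindent\textbf{Remarks:}
\begin{enumerate}
\item A node with no weak edges that meets the degree condition has its neighborhood recovered
exactly, even if the rest of the graph is dense or has weak edges.
\item The variance $(1-R(i,j)^2)^2/n$ of the leading term is the classical asymptotic variance of a
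sample partial correlation in fixed dimension. \citet{Liu} and \citet{RSZZ} obtain related expansions
under conditions on the spectrum of $\Sigma$.
\end{enumerate}

\section{Conclusion}\label{sec:conc}

Walk-summability alone allows the graph to be learned in polynomial time from the optimal order of
samples, and the same is true of any model within a constant spectral factor of a walk-summable one.
We do not know the best dependence on $K$, or whether the constant $(2+\sqrt2)^2$ remains attainable
when $\Delta\kappa$ does not tend to zero. General sparse models, for which $K$ is unbounded, are not
covered.

\appendix

\section{Walk-Summable Models and Pairwise Matrices}

For $L=1$ the facts below are known in various forms \citep{BCPT,MJW,KKMM}. We include proofs in the
form we need.

\begin{lemma}[Properties of $\Wc(L)$]\label{lem:closure}
\begin{enumerate}
\item[(a)] A walk-summable precision matrix is pairwise.
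\item[(b)] $\Wc(L)$ is closed under $A\mapsto DAD$ for positive diagonal $D$, under taking principal
submatrices, and under taking Schur complements.
\item[(c)] If $A\in\Wc(L)$, then $A\preceq2L\diag(A)$.
\item[(d)] If $A\in\Wc(L)$, then $\sum_{j\ne i}\frac{A(i,j)^2}{A(i,i)A(j,j)}\le2L-1$ for every $i$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Rescale so that $J=I-R$. The vector $u:=\sum_{k\ge0}\overline R^k\mathbf 1$ is positive and
satisfies $\overline Ru=u-\mathbf 1$. Put
$b_{ij}:=\sqrt{u_j/u_i}\,e_i-\sgn(R(i,j))\sqrt{u_i/u_j}\,e_j$. Comparing entries shows that
\[
J=\sum_{i<j}|R(i,j)|\,b_{ij}b_{ij}^T+\sum_iu_i^{-1}e_ie_i^T .
\]

(b) All three operations preserve positive definiteness and the semidefinite order, and commute with
multiplication by a positive scalar. It is therefore enough to show that they preserve pairwise
matrices. This is clear for the first two. For the third, it suffices to eliminate one coordinate.
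Write $b_r=(a_r,c_r)$, where the scalar $a_r$ is that coordinate, and let $F:=\{r:a_r\ne0\}$. By
Lagrange's identity, the Schur complement is
\[
\sum_rc_rc_r^T-\frac{(\sum_ra_rc_r)(\sum_ra_rc_r)^T}{\sum_ra_r^2}
=\sum_{r\notin F}c_rc_r^T
+\frac{\sum_{q,r\in F}(a_qc_r-a_rc_q)(a_qc_r-a_rc_q)^T}{2\sum_ra_r^2}.
\]
For $r\in F$ the vector $c_r$ has at most one nonzero entry, so the right side is pairwise.

(c) If $b$ has at most two nonzero entries, then $bb^T\preceq2\diag(bb^T)$. Hence
$A\preceq LW\preceq2L\diag(W)\preceq2L\diag(A)$.

(d) Rescale $A$ to have unit diagonal. By (c), $A^2\preceq2LA$. Now compare the $(i,i)$ entries.
\end{proof}

\section{Conditional Variances under Pairwise Approximation}\label{app:det}

In this appendix, $\Gamma$ is a positive definite matrix indexed by $U\cup\{i\}$, where $i\notin U$,
and $\Gamma^{-1}\in\Wc(L)$. For $S\subseteq U$, put $v(S):=\Gamma(i,i|S)$, and let $\beta^S$ be
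$\Gamma(S,S)^{-1}\Gamma(S,i)$ extended by zeros.

For disjoint index sets $T$ and $B$, the matrix $\Gamma(T,T|B)^{-1}$ is a principal submatrix of
$\Gamma(T\cup B,T\cup B)^{-1}$, which is a Schur complement of $\Gamma^{-1}$.
Lemma~\ref{lem:closure}(b) therefore gives
\begin{equation}\label{eq:closed}
\Gamma(T,T|B)^{-1}\in\Wc(L).
\end{equation}

\subsection{Adding a Pair}

\begin{lemma}[Gain from the Best Pair]\label{lem:pair}
Let $S\subset U$, $T:=U\setminus S$ and $m:=|T|\ge1$. There is a set $P\subseteq T$ with
$1\le|P|\le2$ such that
\[
\frac{v(S)}{v(S\cup P)}-1\ \ge\ \frac1{Lm}\left(\frac{v(S)}{v(U)}-1\right).
\]
\end{lemma}

\begin{proof}
Let $C:=\Gamma(T,T|S\cup i)$ and $u:=\Gamma(T,i|S)/\sqrt{v(S)}$, so that $\Gamma(T,T|S)=C+uu^T$. For
nonempty $P\subseteq T$, the determinant of $\Gamma(P\cup i,P\cup i|S)$ equals both
$v(S)\det C(P,P)$ and $v(S\cup P)\det\Gamma(P,P|S)$. Hence
\begin{equation}\label{eq:det}
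\frac{v(S)}{v(S\cup P)}-1=\frac{\det(C(P,P)+u_Pu_P^T)}{\det C(P,P)}-1=u_P^TC(P,P)^{-1}u_P .
\end{equation}
Let $g$ be the maximum of \eqref{eq:det} over $1\le|P|\le2$. By the Cauchy--Schwarz inequality, every
$b\in\mathbb R^T$ with at most two nonzero entries satisfies $(b^Tu)^2\le g\,b^TCb$.

By \eqref{eq:closed}, there is a pairwise $W=\sum_rb_rb_r^T$ with $W\preceq C^{-1}\preceq LW$. Taking
$P=T$ in \eqref{eq:det}, we obtain
\[
\frac{v(S)}{v(U)}-1=u^TC^{-1}u\le L\sum_r(b_r^Tu)^2\le Lg\sum_rb_r^TCb_r=Lg\tr(WC)\le Lgm .
\qedhere
\]
\end{proof}

\subsection{Deleting a Node}

\begin{lemma}[Total Cost of Single Deletions]\label{lem:size}
Every $S\subseteq U$ satisfies $\sum_{j\in S}\big(1-v(S)/v(S\setminus j)\big)\le2L$.
\end{lemma}

\begin{proof}
Let $A:=\Gamma(S\cup i,S\cup i)^{-1}$. The $j$th term is the squared partial correlation of $i$ and $j$
given $S\setminus j$, which is $A(i,j)^2/(A(i,i)A(j,j))$. Apply \eqref{eq:closed} and
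Lemma~\ref{lem:closure}(d).
\end{proof}

\begin{lemma}[Number of Superfluous Nodes]\label{lem:del}
Let $U=S\cup N$, $m:=|N\setminus S|$ and $t:=|S\setminus N|$. If $v(S\setminus j)-v(S)\ge a>0$ for all
$j\in S\setminus N$, then
\[
t\le2Lm+\frac{2L}{a}\|\beta^S-\beta^N\|_\Gamma^2 .
\]
\end{lemma}

\begin{proof}
Assume $t\ge1$. Let $A:=\Gamma(U,U)^{-1}$ and $B:=\Gamma(S,S)^{-1}$. By \eqref{eq:closed} and
Lemma~\ref{lem:closure}(c), $A\preceq2L\diag(A)$. Since $B$ arises from $A$ by eliminating $m$
coordinates, $Q:=A(S,S)-B$ has rank at most $m$, and
$0\preceq Q\preceq A(S,S)\preceq2L\diag(A(S,S))$. It follows that
\[
\sum_{j\in S}\frac{Q(j,j)}{A(j,j)}\le2Lm .
\]
The cost of dropping a regressor is $v(S\setminus j)-v(S)=\beta^S(j)^2/B(j,j)$. Therefore
\[
a(t-2Lm)\le a\sum_{j\in S\setminus N}\frac{B(j,j)}{A(j,j)}
\le\sum_{j\in S\setminus N}\frac{\beta^S(j)^2}{A(j,j)}
\le2L\|\beta^S-\beta^N\|_\Gamma^2 .
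\]
The last step holds because $\beta^N$ vanishes on $S\setminus N$ and
$\Gamma(U,U)\succeq(2L\diag(A))^{-1}$.
\end{proof}

\section{Sample-Based Analysis}

Rescaling the variables does not change the run of the algorithm, the assumptions, or the quantities
bounded in the theorems. We therefore assume $J(i,i)=1$ for all $i$. Then $\beta_i(j)=R(i,j)$, and
Lemma~\ref{lem:closure}(c) gives
\begin{equation}\label{eq:lmin}
\Sigma\succeq\frac{1}{2K}I .
\end{equation}
Put $\tau:=\ell/n$, and note that $\ell\ge\log(2p)\ge\log4>1$. Let $\Pi_S$ be the orthogonal projection
onto the span of $\{y_j:j\in S\}$. The noise vector $\zeta_i:=y_i-\XX\beta_i$ is standard Gaussian in
$\mathbb R^n$ and is independent of $(y_j)_{j\ne i}$.

\subsection{Concentration of Empirical Quantities}

We use two standard bounds, valid for $x\ge0$. First, if $H$ is an $n\times k$ matrix of independent
standard Gaussians, then with probability at least $1-2e^{-x^2/2}$ we have
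$|\|Hz\|-\sqrt n|\le\sqrt k+x$ for all unit vectors $z$ \citep[Theorem II.13]{DS}. Second, the norm of
a standard Gaussian vector of dimension at most $k$ exceeds $\sqrt k+x$ with probability at most
$e^{-x^2/2}$.

\begin{lemma}[Uniform Bounds]\label{lem:event}
With probability at least $1-\delta$, both of the following hold.
\begin{enumerate}
\item[(E1)] For all $k$ and all $z\in\mathbb R^p$ with at most $k$ nonzero entries,
$\big|\|z\|_{\hS}-\|z\|_\Sigma\big|\le4\sqrt{k\tau}\,\|z\|_\Sigma$.
\item[(E2)] For all $i$ and all $S\subseteq V\setminus i$,
$\ \frac1n\|(\Pi_{S\cup\nbd(i)}-\Pi_{S\cap\nbd(i)})\zeta_i\|^2\le16\,|S\triangle\nbd(i)|\,\tau$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $k\ge1$, take $x=3\sqrt{k\ell}$, so that $\sqrt k+x\le4\sqrt{k\ell}$. For (E1), apply the first
bound to the whitened columns of each of the at most $p^k\le e^{k\ell}$ supports of size $k$. In (E2),
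the difference of projections is itself a projection, of rank at most $k=|S\triangle\nbd(i)|$, and is
independent of $\zeta_i$. The case $k=0$ is trivial. For each $k\ge1$ there are at most
$p^{k+1}\le e^{2k\ell}$ pairs $(i,S)$. The total failure probability is at most
$\sum_{k\ge1}(2e^{-3.5k\ell}+e^{-2.5k\ell})\le2e^{-\ell}\le\delta$.
\end{proof}

\subsection{Proof of Theorems~\ref{thm:main} and~\ref{thm:node}}\label{app:main}

We work on the event of Lemma~\ref{lem:event}, and the rest of the argument is deterministic. Fix a node
$i$ with $n\ge4\cdot10^4(K+d_i)\ell$. Write $N$, $d$, $\hv$, $\beta$, $\zeta$ for $\nbd(i)$, $d_i$,
$\hv_i$, $\beta_i$, $\zeta_i$. Put $s:=1/(1000\tau)$. The condition on $n$ gives
\[
\xi\le1/4,\qquad d+3\le s/2 .
\]
Call $S\subseteq V\setminus i$ \emph{small} if $|S|\le s/2+2$. For small $S$, the set
$B:=S\cup N\cup i$ has at most $s$ elements. Since $4\sqrt{s\tau}<0.13$, (E1) gives
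\begin{equation}\label{eq:rip}
\tfrac23\Sigma(B,B)\preceq\hS(B,B)\preceq\tfrac43\Sigma(B,B).
\end{equation}
By Lemma~\ref{lem:closure}(b), $\Sigma(B,B)^{-1}\in\Wc(K)$, and so $\hS(B,B)^{-1}\in\Wc(2K)$. Thus
Appendix~\ref{app:det} applies with $\Gamma=\hS(B,B)$, $U=S\cup N$ and $L=2K$. Moreover,
$\Sigma(i,i|S)\ge\Sigma(i,i|S\cup N)=1$, so \eqref{eq:rip} implies
\begin{equation}\label{eq:range}
\hv(S)\ge2/3,\qquad\hv(S\cup N)\le4/3 .
\end{equation}

\paragraph{Step 1: Every set visited is small.}
The empty set is small, and deletions preserve smallness. Suppose an addition is made to a small set
$S$. No deletion was possible, so every $j\in S$ has
$1-\hv(S)/\hv(S\setminus j)>\xi/(1+\xi)\ge4\xi/5$. Lemma~\ref{lem:size} gives $|S|\le5K/\xi=s/2$. The
enlarged set is therefore small.

\paragraph{Step 2: The search stops within the allowed number of passes.}
Let $\Phi(S):=(1+\xi)^{|S|}\hv(S)$. A deletion does not increase $\Phi$, and an addition divides it by at
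least $1+\xi$. By \eqref{eq:range}, $\Phi\ge2/3$ throughout.

Suppose the first pass adds a set $P$. If $d=0$, then $\hv(P)\le4/3$. If $d\ge1$,
Lemma~\ref{lem:pair} with $S=\emptyset$ and $U=N$, together with the optimality of $P$, gives
\[
\frac{\hv(\emptyset)}{\hv(P)}\ge1+\frac1{2Kd}\left(\frac{\hv(\emptyset)}{\hv(N)}-1\right)
\ge\frac{\hv(\emptyset)}{2Kd\,\hv(N)} .
\]
In both cases $\hv(P)\le\frac83Kp$, and so $\Phi(P)\le5Kp$. We have $\log(8Kp)\le2K\ell$ and
$\log(1+\xi)\ge\xi/2$. Hence the number of additions is at most
\[
1+\frac{\log(8Kp)}{\log(1+\xi)}\le1+\frac n{2500}.
\]
There are at most twice as many deletions. The search thus stops within
$4+3n/2500\le\lfloor n/4\rfloor$ passes.

\paragraph{Step 3: False inclusions are bounded by omissions.}
From now on $S=\hN(i)$ is the final set. Let $U:=S\cup N$, $m:=|N\setminus S|$ and $t:=|S\setminus N|$,
and put
\[
D:=\hv(S)-\hv(U)=\tfrac1n\|(\Pi_U-\Pi_S)y_i\|^2,\qquad
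D':=\hv(N)-\hv(U)=\tfrac1n\|(\Pi_U-\Pi_N)y_i\|^2 .
\]
No addition is possible, and $(1+\xi)^3-1\le4\xi$. Lemma~\ref{lem:pair} and \eqref{eq:range} give
\begin{equation}\label{eq:D}
D\le2Km\cdot4\xi\cdot\hv(U)\le11Km\xi .
\end{equation}
This also holds when $m=0$, since then $D=0$. Next, $(\Pi_U-\Pi_N)y_i=(\Pi_U-\Pi_N)\zeta$, so (E2)
applied to the set $U$ gives $D'\le16t\tau$.

No deletion is possible either, so Lemma~\ref{lem:del} applies with $a=2\xi/3$. The squared norm in that
lemma equals $\|(\Pi_S-\Pi_N)y_i\|^2/n\le2D+2D'$. Therefore
\[
t\le4Km+\frac{12K}{\xi}\,(11Km\xi+16t\tau)\le136K^2m+0.02\,t ,
\]
and we conclude that
\begin{equation}\label{eq:t}
m+t\le140K^2m .
\end{equation}

\paragraph{Step 4: The omitted edges are weak on average.}
We can write $(I-\Pi_S)\XX\beta=\XX z$, where $z$ is supported on $U$ and agrees with $\beta$ on
$N\setminus S$. Since $\Pi_U\XX\beta=\XX\beta$,
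\[
\XX z=(\Pi_U-\Pi_S)y_i-(\Pi_U-\Pi_S)\zeta .
\]
Also $\Pi_U-\Pi_S\preceq\Pi_U-\Pi_{S\cap N}$. So (E2), \eqref{eq:D} and \eqref{eq:t} give
\begin{equation}\label{eq:z}
\|z\|_{\hS}\le\sqrt D+4\sqrt{(m+t)\tau}
\le\big(\sqrt{110000}+\sqrt{2240}\big)K\sqrt{m\tau}\le380K\sqrt{m\tau}.
\end{equation}
By \eqref{eq:lmin} and \eqref{eq:rip},
\[
\sum_{j\in N\setminus S}R(i,j)^2\le\|z\|^2\le2K\|z\|_\Sigma^2\le3K\|z\|_{\hS}^2
\le5\cdot10^5K^3m\tau .
\]
At least $m-k_i$ terms on the left are $10^6K^3\tau$ or more. Hence $m\le2k_i$, and \eqref{eq:t} gives
$|S\triangle N|\le280K^2k_i$. This is the first claim of Theorem~\ref{thm:node}.

\paragraph{Step 5: The regression error.}
We have $\XX(\beta-\hb_i)=\XX z-\Pi_S\zeta$, and the two terms are orthogonal. Apply (E2) to the sets
$\emptyset$ and $U$, and use \eqref{eq:t} with $m\le d$:
\[
\tfrac1n\|\Pi_S\zeta\|^2\le\tfrac1n\|\Pi_N\zeta\|^2+\tfrac1n\|(\Pi_U-\Pi_N)\zeta\|^2
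\le16(d+t)\tau\le2240K^2d\tau .
\]
With \eqref{eq:rip} and \eqref{eq:z}, this gives
$\|\beta-\hb_i\|_\Sigma^2\le\frac32(380^2+2240)K^2d\tau\le3\cdot10^5K^2d\tau$.
Theorem~\ref{thm:node} is proved.

\paragraph{Step 6: Exact recovery and running time.}
Assume now (A2) and \eqref{eq:n}. Lemma~\ref{lem:closure}(d) gives $d_i\le2K/\kappa^2$, so
$K+d_i\le3K/\kappa^2$. By \eqref{eq:n}, every node meets the condition of Theorem~\ref{thm:node} and no
edge is weak. Hence $\hN(i)=\nbd(i)$ for all $i$.

Forming $\hS$ takes $O(np^2)$ operations. For the current set $S$, store $\hS(S,S)^{-1}$,
$\hS(S,S)^{-1}\hS(S,S^c)$ and $\hS(S^c,S^c|S)$. The limit on the number of passes ensures $|S|\le n/2$,
so all the required inverses exist almost surely. Inserting or deleting one index is a rank-one update,
which costs $O(p^2)$. Each value $\hv(S\setminus j)$ or $\hv(S\cup P)$ can be computed from the stored
matrices in $O(1)$ operations. A pass therefore costs $O(p^2)$, and there are at most $np/4$ passes in
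all. Theorem~\ref{thm:main} is proved.\qed

\subsection{The Bias-Corrected Test}\label{app:sharp}

\begin{proof}[Proof of Theorem~\ref{thm:entry}]
We work on the event of Lemma~\ref{lem:event}. Implied constants depend only on $K$. Put
$r:=\sqrt{\Delta\tau}$ and $E:=\hS-\Sigma$. By taking $C_K$ large, we may assume that $r$ is below any
given constant depending on $K$, and that the conclusions of Theorem~\ref{thm:node} hold at every node.

Suppose $k\tau\le1$. On vectors supported in a fixed set of size $k$, (E1) gives
$|z^TEz|\le24\sqrt{k\tau}\|z\|_\Sigma^2$. Since $E$ is symmetric, it follows that
\begin{equation}\label{eq:bil}
|z^TEz'|=O(r)\,\|z\|_\Sigma\|z'\|_\Sigma
\qquad\text{whenever $z$ and $z'$ have $O(\Delta)$ nonzero entries.}
\end{equation}
Let $\theta_i:=e_i-\beta_i=Je_i$ and $h_i:=\beta_i-\hb_i$. Then $\Sigma\theta_i=e_i$,
$\|\theta_i\|_\Sigma=1$ and $h_i(i)=0$. By Theorem~\ref{thm:node}, $h_i$ has $O(\Delta)$ nonzero entries
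and $\|h_i\|_\Sigma=O(r)$. In particular, $h_i(j)=h_i^T\Sigma\theta_j=O(r)$. By \eqref{eq:bil},
$\omega_{ij}:=\theta_i^TE\theta_j=O(r)$.

Fix $i\ne j$ and put $\rho:=R(i,j)$. Expanding $M(i,j)=(\theta_i+h_i)^T\hS(\theta_j+h_j)$ and using
\eqref{eq:bil}, we find
\begin{align*}
M(i,j)&=-\rho+\omega_{ij}+h_i(j)+h_j(i)+O(r^2),\\
M(j,j)&=1+\omega_{jj}+O(r^2),\\
\hb_i(j)M(j,j)&=\rho-h_i(j)+\rho\,\omega_{jj}+O(r^2),
\end{align*}
and likewise with $i$ and $j$ exchanged. The terms $h_i(j)$ and $h_j(i)$ cancel in \eqref{eq:Rhat}, so
\[
\hR(i,j)=\frac{\rho+\omega_{ij}+\rho(\omega_{ii}+\omega_{jj})+O(r^2)}
{1+\frac12(\omega_{ii}+\omega_{jj})+O(r^2)}
=\rho+\omega_{ij}+\frac\rho2(\omega_{ii}+\omega_{jj})+O(r^2).
\]
The variables $Y:=\theta_i^T\mathbf X$ and $Y':=\theta_j^T\mathbf X$ are standard Gaussian with covariance
$-\rho$. The quantity $\omega_{ij}+\frac\rho2(\omega_{ii}+\omega_{jj})$ is the sample mean of
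$YY'+\frac\rho2(Y^2+Y'^2)$. Write $Y=au+bu'$ and $Y'=au-bu'$, where $u,u'$ are independent standard
Gaussians, $a^2=(1-\rho)/2$ and $b^2=(1+\rho)/2$. Then
\[
YY'+\frac\rho2(Y^2+Y'^2)=(1-\rho^2)\,\frac{u+u'}{\sqrt2}\cdot\frac{u-u'}{\sqrt2}.
\]
The last two factors are independent standard Gaussians, which identifies $Z_{ij}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Let $\sigma:=\sqrt{\log p/n}$, so that $\sigma\le\kappa\to0$. Since $\ell=2\log p$, we have
$\Delta\ell/n\le2\Delta\kappa\sigma=o(\sigma)$. For large $p$, Theorem~\ref{thm:entry} therefore applies,
with remainder at most $\varepsilon\sigma/2$. On its event, including a non-edge requires
$|Z_{ij}|\ge(2+\varepsilon/2)\sigma$, and omitting an edge requires
$|Z_{ij}|\ge(\sqrt2+\varepsilon/2)\sigma$.

For $0<x<1$ and independent standard Gaussians $g,g'$, we have $\mathbb Ee^{xgg'}=(1-x^2)^{-1/2}$.
Chernoff's bound gives $P[|Z_{ij}|\ge x]\le2\exp(-nx^2-\frac n2\log(1-x^2))$. For $x=c\sigma$ with $c$
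fixed, this is $p^{-c^2/2+o(1)}$. The probability of error is thus at most
\[
\frac1p+p^2\,p^{-(2+\varepsilon/2)^2/2+o(1)}+p\Delta\,p^{-(\sqrt2+\varepsilon/2)^2/2+o(1)},
\]
which tends to zero because $\Delta=p^{o(1)}$.
\end{proof}

\section{Necessary Conditions for Model Selection}\label{app:converse}

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
An estimator may discard samples, so we may take
$n=\lfloor(2+\sqrt2-\varepsilon)^2\kappa^{-2}\log p\rfloor$. Then $n/\log p\to\infty$. All matchings with
$k$ edges have $\det J=(1-\kappa^2)^k$. The posterior probability of such a matching $G'$ is therefore
proportional to $\exp(\kappa\sum_{(i,j)\in G'}\langle y_i,y_j\rangle)$, with each edge counted once. An
estimator that maximizes the posterior has the least probability of error. So it suffices to show that
the true matching is not a maximizer, with probability tending to one.

Condition on $G$. The estimates below hold with probability tending to one. Every variable has variance
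$1$ or $(1-\kappa^2)^{-1}$. Since $n/\log p\to\infty$, a union bound gives $\|y_i\|^2=(1+o(1))n$
uniformly in $i$.

\emph{The weakest edge.} Orient each edge $(i,j)$ arbitrarily. Then $y_j=\kappa y_i+\zeta_j$, so
$\langle y_i,y_j\rangle=\kappa\|y_i\|^2+\|y_i\|g_{ij}$, where the $g_{ij}$ are $k$ independent standard
Gaussians. Their minimum is $-(1+o(1))\sqrt{2\log p}$. Hence some edge satisfies
\begin{equation}\label{eq:weakest}
\langle y_i,y_j\rangle\le(2-\varepsilon+o(1))\sqrt{n\log p}.
\end{equation}

\emph{The strongest non-edge.} At least $p/2$ nodes are unmatched, and their columns are independent
standard Gaussian vectors. By rotation invariance, the cosines
$c_{ab}:=\langle y_a,y_b\rangle/(\|y_a\|\|y_b\|)$ between these columns are pairwise independent. Each
is distributed as $g/(g^2+\chi_{n-1}^2)^{1/2}$, where the standard Gaussian $g$ and the chi-square
variable are independent. With $x:=(2-\varepsilon/2)\sqrt{\log p/n}\to0$,
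\[
P[c_{ab}\ge x]\ge P[\chi^2_{n-1}\le n]\;P\Big[g\ge x\sqrt{n/(1-x^2)}\Big]
=p^{-(2-\varepsilon/2)^2/2+o(1)}.
\]
The number of unmatched pairs with $c_{ab}\ge x$ therefore has mean tending to infinity. By pairwise
independence, its variance is at most its mean. Chebyshev's inequality shows that some unmatched pair
satisfies
\begin{equation}\label{eq:strongest}
\langle y_a,y_b\rangle\ge(2-\varepsilon/2-o(1))\sqrt{n\log p}.
\end{equation}

Replacing the edge in \eqref{eq:weakest} by the pair in \eqref{eq:strongest} gives a matching with $k$
edges and strictly larger posterior probability.
\end{proof}

\end{document}
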